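# Exact Capturability of the Planar Variable Height Inverted Pendulum with a Flywheel for Height Ratios up to Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standing robot can resist a push by shifting its center of pressure, rotating its upper body, and changing its height. This paper determines which states can be recovered when the three strategies act together. The model is the planar variable-height inverted pendulum with a flywheel, on level ground and without friction limits. It has a finite foot, bounded leg stiffness, and bounded flywheel angle, speed and torque. We assume that the height lies in the range the leg can hold at rest, and that the top of this range is at most twice the bottom. Every state that can avoid falling is then captured by a constant center of pressure, a blend of two fixed hip motions, and a stiffness that switches at most three times. The exact capture basin follows from two explicit optimizations over the switching times. Neither the ratio two nor the three switches can be improved. A 3D version holds when the flywheel starts upright and at rest.

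## I. Introduction

Before taking a step, a humanoid should know whether it can recover without one. Viability [11] and capturability [4] make this question precise: the first asks whether a fall can be avoided, and the second whether the robot can be brought to rest. The answer depends on the three strategies available in place, namely the ankle, hip and height variation strategies.

At constant height the question is well understood. The linear inverted pendulum with a flywheel has explicit capture conditions, obtained by driving the upper body to its limit with a bang-bang torque [2], [3], [4].

Height variation has mostly been analyzed with the hip locked, using the variable-height inverted pendulum (VHIP). For unbounded leg stiffness, exact conditions are known with a point foot [5] and with a finite foot in 3D [6]. Height and force limits were studied in [7]. Caron et al. [8] characterized capture inputs by a boundedness condition. For bounded stiffness, Liu, Chen, Wensing and Zhang [1] introduced the instantaneous capture input (ICI) and used it to enclose the capture basin between two explicit sets.

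Models that combine the strategies have been treated by sums-of-squares approximation [9] and nonlinear predictive control [10]. To our knowledge, no exact capture basin is known for all three under actuation limits. One obstacle is that the strategies compete. Pushing on the ground brakes a fall, but it also raises the body, which weakens the horizontal effect of hip torque. Moreover, the hip might gain momentum by bending at one height and unbending at another.

We resolve this coupling for the model of [1] equipped with a flywheel, provided that its height range has ratio at most two. The paper makes three contributions. First, a single hip motion is shown to be optimal against a forward fall, whatever the height does. Second, an optimal leg stiffness is shown to need at most three switches. This gives the exact planar capture basin, a four-parameter family of inputs that captures all of it, and a 3D test for an initially upright and motionless flywheel. Third, both constants are shown to be sharp. For any ratio above two, a preliminary backward hip swing recovers states that fail the test. Below two, there are examples that require all three switches.

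## II. Problem Formulation

Consider a planar rigid body of mass $m$ and inertia $J$ on a massless leg. Its center of mass (CoM) is $(c_x,c_z)$, and the ground force acts at the zero moment point (ZMP) $(p,0)$. The Newton–Euler equations are

$$
\ddot c_x=\lambda(c_x-p)-\frac{\tau}{c_z},\qquad \ddot c_z=\lambda c_z-g,\qquad \ddot\theta=\tau. \tag{1}
$$

Here $\lambda=f_z/(mc_z)$ is the virtual leg stiffness, where $f_z$ is the vertical ground force. The variable $\theta$ is the forward pitch angle multiplied by $J/m$, and $\tau$ is the hip torque divided by $m$. Inputs are measurable and satisfy

$$
p^-\le p\le p^+,\qquad \lambda^-\le\lambda\le\lambda^+,\qquad |\tau|\le\bar\tau, \tag{2}
$$

with $0<\lambda^-<\lambda^+$ and $0<\bar\tau<\infty$. The state $\mathbf x=(c_x,c_z,\theta,\dot c_x,\dot c_z,\dot\theta)$ is confined to the set $\mathcal X$ given by

$$
c_z\in H:=\Big[\frac g{\lambda^+},\frac g{\lambda^-}\Big],\qquad \theta^-\le\theta\le\theta^+,\qquad |\dot\theta|\le\bar k, \tag{3}
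$$

where $0<\bar k\le\infty$. An input is *admissible* if (2) and (3) hold at all times. The interval $H$ consists of the heights that can be held at rest. In [1], the stiffness limits are chosen so that $H$ is the height range of the robot. As there, friction and leg length are not otherwise limited.

**Assumption 1.** $\lambda^+\le2\lambda^-$.

This says that the robot does not crouch below half of its greatest CoM height. The robot considered in [1] has ratio $1.6$.

**Definition 1 (Viability and Capturability).** A state in $\mathcal X$ is *viable* if some admissible input keeps its trajectory bounded. It is *capturable* if some admissible input, called a *capture input*, makes it converge to a state of rest. The capturable states form the *capture basin*.

**Problem 1 (Capturability Analysis).** Find the capture basin, and a capture input for each of its states.

**Problem 2 (Balance Control).** Bring the robot to rest at a prescribed posture.

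Section III reduces the hip and height strategies to finitely many parameters. Sections IV and V address the two problems, and Section VI gives an example. Longer proofs are in the Appendix. Outside equations of motion, state components without a time argument denote initial values.

## III. Optimal Hip and Height Strategies

### A. The ICI revisited

With the hip locked, the ICI $(\xi_p,\xi_\lambda)$ of [1] is the unique constant input that stops the CoM. It is determined by

$$
\dot c_z=\frac g{\sqrt{\xi_\lambda}}-\sqrt{\xi_\lambda}\,c_z,\qquad \xi_p=c_x+\frac{\dot c_x}{\sqrt{\xi_\lambda}}. \tag{4}
$$

We need the analogue of (4) for time-varying inputs. Let $\mathcal L$ be the set of measurable signals $\lambda:[0,\infty)\to[\lambda^-,\lambda^+]$, identified when equal almost everywhere. It is compact and metrizable in the weak-* topology. Write $\omega^\pm=\sqrt{\lambda^\pm}$.

**Lemma 1.** *For $\lambda\in\mathcal L$ and $f\in L^\infty$, the equation $\ddot u=\lambda u-f$ has exactly one bounded solution for each value of $u(0)$. Let $y$ be that solution for $f=0$, $y(0)=1$, and let $z$ be that solution for $f=g$, $z(0)=c_z\in H$. Then:*

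1. *$y>0$, $\omega:=-\dot y/y\in[\omega^-,\omega^+]$ and $z\in H$ at all times.*
2. *Every bounded solution satisfies*
$$
y\dot u-\dot yu=\int_t^\infty yf. \tag{5}
$$
3. *The functions $y,\dot y,z,\dot z$ depend weak-\* continuously on $\lambda$, uniformly on compact time intervals.*
4. *The functional $Z(\lambda):=\dot z(0)$ is strictly decreasing for the pointwise order on $\mathcal L$.*

Put $\omega_0(\lambda)=\omega(0)=\int_0^\infty\lambda y$ and $\eta=y/z$. By Lemma 1, the CoM trajectory is bounded if and only if

$$
Z(\lambda)=\dot c_z,\qquad \dot c_x+\omega_0c_x=\int_0^\infty(\lambda yp+\eta\tau), \tag{6}
$$

and its height then stays in $H$. For $\tau=0$, this is the boundedness condition of [8].

Let $\mathcal L(\mathbf x)=\{\lambda\in\mathcal L:Z(\lambda)=\dot c_z\}$. Since $Z=g/\sqrt\lambda-\sqrt\lambda\,c_z$ on constant signals, monotonicity shows that $\mathcal L(\mathbf x)$ is nonempty exactly when

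$$
\lambda^-\le\xi_\lambda\le\lambda^+. \tag{7}
$$

This is the vertical condition of [1].

### B. The hip strategy

The hip can respect its limits only if full braking stops it in time:

$$
\theta^-\le\theta+\frac{\dot\theta|\dot\theta|}{2\bar\tau}\le\theta^+. \tag{8}
$$

Under (8), define the *forward lunge* $\tau_+$, with angle trajectory $\theta_+$, as follows.

- Apply $\bar\tau$, or zero torque once the speed has reached $\bar k$. Continue until the first time $t_1$ at which $\dot\theta_+\ge0$ and $\theta_++\dot\theta_+^2/(2\bar\tau)=\theta^+$.
- Apply $-\bar\tau$ until the hip stops at $\theta^+$, at time $t_2$.
- Apply zero torque afterwards.

This motion respects the hip limits. Either $t_1=t_2=0$ or $0\le t_1<t_2$. The *backward lunge* $\tau_-$ is defined symmetrically and ends at $\theta^-$. These are the profiles used at constant height in [2]–[4], with a speed limit added. Set

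$$
R_\pm(\lambda)=\int_0^\infty\eta\,\tau_\pm .
$$

**Theorem 1 (Optimality of the Lunges).** *Let Assumption 1 hold, and let $\mathbf x\in\mathcal X$ satisfy (8). For every $\lambda\in\mathcal L$, the weight $\eta$ is strictly decreasing and convex. Every torque that respects the hip limits satisfies*

$$
R_-(\lambda)\le\int_0^\infty\eta\tau\le R_+(\lambda).
$$

*Proof.* Define

$$
Q(t)=g\int_t^\infty y,\qquad \nu=\frac{gy}{Q},\qquad \gamma=-\frac{\dot\eta}{\eta}.
$$

Lemma 1 gives $\nu\in[\omega^-,\omega^+]$, and (5) gives $\dot\eta=-Q/z^2<0$. Direct differentiation yields

$$
\nu\gamma=\frac gz,\qquad \frac{\dot z}z=\gamma-\omega,\qquad \frac{\dot\nu}\nu=\nu-\omega,\qquad \ddot\eta=\gamma\eta\,(\nu+2\gamma-2\omega). \tag{9}
$$

By the arithmetic–geometric mean inequality and Assumption 1,

$$
\nu+2\gamma\ge2\sqrt{2g/z}\ge2\sqrt{2\lambda^-}\ge2\omega^+\ge2\omega. \tag{10}
$$

Hence $\ddot\eta\ge0$.

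Next, every admissible angle trajectory satisfies $\theta(t)\le\theta_+(t)$. On $[0,t_1]$ this holds because $\dot\theta(t)\le\dot\theta_+(t)$. On $[t_2,\infty)$ it is the angle limit. On $[t_1,t_2]$ the difference $\theta(t)-\theta_+(t)$ is convex and is nonpositive at both ends. Two integrations by parts now give

$$
\int_0^\infty\eta(\tau-\tau_+)=\int_0^\infty\ddot\eta(t)\big(\theta(t)-\theta_+(t)\big)\,dt\le0 .
$$

The lower bound is symmetric. ∎

### C. The height strategy

The best hip motion does not depend on the stiffness, but the best stiffness does depend on the hip motion. The following class is large enough to contain it.

**Definition 2 (Two-Pulse Stiffness).** Let $\mathcal F\subset\mathcal L$ consist of the signals that equal $\lambda^+$ on $[0,s_1)\cup[s_2,s_3)$ and $\lambda^-$ elsewhere, where $0\le s_1\le s_2\le s_3\le\infty$. Put $\mathcal F(\mathbf x)=\mathcal F\cap\mathcal L(\mathbf x)$.

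**Theorem 2 (Two Pulses Suffice).** *Let Assumption 1 hold, and let $\mathbf x\in\mathcal X$ satisfy (8). For every $\lambda\in\mathcal L$ there is $\hat\lambda\in\mathcal F$ with*

$$
Z(\hat\lambda)=Z(\lambda),\qquad \omega_0(\hat\lambda)=\omega_0(\lambda),\qquad R_+(\hat\lambda)\ge R_+(\lambda).
$$

*The same holds with $-R_-$ in place of $R_+$.*

The proof, in Appendices B–D, shows that the switching function of this optimal control problem has at most three intervals of monotonicity. Its main ingredient is an integral inequality for $\eta$, which rules out singular arcs and repeated switching during the lunge.

## IV. Capturability Analysis

### A. The exact capture basin

For $\mathbf x\in\mathcal X$ satisfying (7) and (8), define

$$
V_\pm(\lambda)=\omega_0(\lambda)(p^\pm-c_x)+R_\pm(\lambda),\qquad
v^+=\max_{\mathcal F(\mathbf x)}V_+,\qquad v^-=\min_{\mathcal F(\mathbf x)}V_- . \tag{11}
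$$

These quantities do not depend on $\dot c_x$. Appendix E shows that $\mathcal F(\mathbf x)$ is nonempty, compact and connected.

**Theorem 3 (Capture Basin).** *Under Assumption 1, the following are equivalent for $\mathbf x\in\mathcal X$.*

1. *$\mathbf x$ is viable.*
2. *$\mathbf x$ is capturable.*
3. *Conditions (7) and (8) hold, and $v^-\le\dot c_x\le v^+$.*
4. *Condition (8) holds, and for some $\kappa\in[0,1]$ there is a capture input of the form*
$$
p\equiv\kappa p^++(1-\kappa)p^-,\qquad \tau=\kappa\tau_++(1-\kappa)\tau_-,\qquad \lambda\in\mathcal F. \tag{12}
$$

*Proof.* Clearly 4 implies 2, and 2 implies 1.

Assume 1. Then (8) holds, and (6) holds for some admissible input, which gives (7). Theorem 1 and $\int\lambda y=\omega_0$ yield $V_-(\lambda)\le\dot c_x\le V_+(\lambda)$. Theorem 2 yields $V_+(\lambda)\le v^+$ and $V_-(\lambda)\ge v^-$. This proves 3.

Assume 3. The function $\kappa V_+(\lambda)+(1-\kappa)V_-(\lambda)$ is continuous on the connected set $\mathcal F(\mathbf x)\times[0,1]$. It takes the values $v^-$ and $v^+$, so it also takes the value $\dot c_x$. The corresponding input (12) satisfies (6), and it respects the hip limits by convexity. After its last switch, the hip is at rest and $(p,\lambda)$ is constant. The bounded CoM trajectory therefore converges to rest at $(p,g/\lambda)$. ∎

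**Remark 1.** The family (12) has four parameters, $(s_1,s_2,s_3,\kappa)$. Its members are piecewise constant with at most nine switching times. After the last switch of a capture input, $(p,\lambda)$ is the ICI of the current state. Where the stiffness is constant, $\eta$ is a rational function of $e^{\sqrt\lambda t}$. Thus (11) optimizes a piecewise elementary function of three switching times subject to one equation.

### B. A closed form

When the CoM is far enough from the toe, (11) can be solved explicitly. Let $r(t)=\theta^+-\theta_+(t)$ be the remaining hip travel, and put

$$
D=\frac{r(0)}{c_z}+\frac{2\lambda^+}{g}\int_0^\infty e^{\omega^+t}\max\{\dot r+\omega^+r,\,0\}\,dt .
$$

**Proposition 1.** *Let Assumption 1 hold, and let $\mathbf x\in\mathcal X$ satisfy (7) and (8). If $\dot\theta\ge0$ and $p^+-c_x>D$, then $v^+$ is attained by the unique signal in $\mathcal L(\mathbf x)$ that equals $\lambda^+$ up to some time $s^*\in[0,\infty]$ and $\lambda^-$ afterwards.*

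The proof is in Appendix F, and a symmetric statement holds for $v^-$. The robot pushes at full stiffness until the ICI component $\xi_\lambda$ reaches $\lambda^-$. This event is $\dot z+\omega^-z=g/\omega^-$, a quadratic equation in $e^{\omega^+s^*}$. Integrating $\dot\omega=\omega^2-\lambda$ then gives

$$
\omega_0=\omega^+\,\frac{\omega^-+\omega^+\tanh(\omega^+s^*)}{\omega^++\omega^-\tanh(\omega^+s^*)} . \tag{13}
$$

### C. Sharpness

**Proposition 2.**

1. *Suppose $\lambda^+>2\lambda^-$ and $\theta^-<\theta^+$. Whatever the other limits, some capturable state has $\dot c_x>v^+$, and no input of the form (12) captures it.*
2. *There are limits satisfying Assumption 1, and a capturable state, for which no capture input has a piecewise constant stiffness with fewer than three switches.*

The proof is in Appendix G. In the first example the hip is already fully bent. The robot recovers by unbending while it is high and bending again after it has dropped.

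### D. Extension to 3D

Replace $c_x,p,\theta,\tau$ in (1) by vectors $\mathbf c_h,\mathbf p,\boldsymbol\theta,\boldsymbol\tau\in\mathbb R^2$. This is the usual two-axis flywheel model, which neglects yaw and gyroscopic terms [4], [10]. Let $\mathbf p$ range over a compact convex set $\mathcal P$. For any fixed norm on $\mathbb R^2$, require

$$
\|\boldsymbol\tau\|\le\bar\tau,\qquad\|\dot{\boldsymbol\theta}\|\le\bar k,\qquad\|\boldsymbol\theta\|\le\theta^+ .
$$

**Theorem 4.** *Let Assumption 1 hold, with $c_z\in H$ and $\boldsymbol\theta=\dot{\boldsymbol\theta}=\mathbf 0$. Let $R_+$ refer to the scalar lunge from rest at $0$ to $\theta^+$. The state is capturable if and only if some $\lambda\in\mathcal F(\mathbf x)$ satisfies*

$$
\min_{\mathbf p\in\mathcal P}\Big\|\mathbf c_h+\frac{\dot{\mathbf c}_h}{\omega_0(\lambda)}-\mathbf p\Big\|\le\frac{R_+(\lambda)}{\omega_0(\lambda)} . \tag{14}
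$$

*Proof.* For a capture input, (6) gives $\dot{\mathbf c}_h+\omega_0(\mathbf c_h-\bar{\mathbf p})=\int\eta\boldsymbol\tau$, where $\bar{\mathbf p}=\omega_0^{-1}\int\lambda y\,\mathbf p\in\mathcal P$. If $\mathbf n$ has dual norm one, then $\mathbf n\cdot\boldsymbol\theta(t)$ obeys the scalar hip limits with $\theta^-=-\theta^+$. Theorem 1 thus gives $\|\int\eta\boldsymbol\tau\|\le R_+$, and Theorem 2 gives (14).

Conversely, hold the ZMP at a minimizer in (14). A suitable $\mathbf w$ with $\|\mathbf w\|\le1$ makes $\boldsymbol\tau=\tau_+\mathbf w$ satisfy (6). This input is admissible and captures the state, as in Theorem 3. ∎

## V. Balance Control

The input (12) leaves no choice of final posture. A strict margin in the capture conditions restores that choice. Let

$$
\mathcal I=(p^-,p^+)\times\operatorname{int}H\times(\theta^-,\theta^+).
$$

**Theorem 5.** *Let Assumption 1 hold, and let $\mathbf x$ be capturable with $\lambda^-<\xi_\lambda<\lambda^+$ and $v^-<\dot c_x<v^+$. For every posture in $\mathcal I$, some admissible open-loop input brings the planar robot to rest there in finite time.*

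*Proof.* Let $z_\pm$ be the height trajectories of signals attaining $v^\pm$, and let $z_*$ be that of the constant stiffness $\xi_\lambda$. For $\kappa\in[0,1]$ and small $\epsilon>0$, set

$$
z=(1-\epsilon)\big(\kappa z_++(1-\kappa)z_-\big)+\epsilon z_*,\qquad \lambda_{\kappa,\epsilon}=\frac{\ddot z+g}{z}.
$$

This stiffness is a pointwise weighted average of three signals in $\mathcal L$. It belongs to $\mathcal L(\mathbf x)$, and $z$ converges to an interior point of $H$.

For small $\epsilon$, the value of $\kappa V_++(1-\kappa)V_-$ at $\lambda_{\kappa,\epsilon}$ is below $\dot c_x$ at $\kappa=0$ and above it at $\kappa=1$. Choose $\kappa\in(0,1)$ giving equality, and take $p$ and $\tau$ from (12). Then (6) holds. Once both lunges have ended, $c_x(t)-p$ is a multiple of $y(t)$. Hence the state converges to rest at a posture in $\mathcal I$.

By (1), the input is a continuous function of the posture and its acceleration. On a compact convex set $K\subset\mathcal I$, every motion with sufficiently small velocity and acceleration is therefore admissible. Choose $K$ with the limit posture and the target in its interior. Once the state is close enough to its limit, stop it with a small constant deceleration, and then move slowly along the segment to the target. ∎

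## VI. Numerical Example

We take the parameters of [1]: $m=70$ kg, $g=9.8$ m/s², $[p^-,p^+]=[-0.1,0.14]$ m and $H=[0.5,0.8]$ m. We add an illustrative flywheel with $J=2.8$ kg·m², range $\pm0.5$ rad, torque limit $140$ N·m and no speed limit. Then $\theta^+=0.02$ m² and $\bar\tau=2$ m²/s².

The robot stands upright at $(0,0.6)$ m and receives a horizontal push. The lunge has $t_1=0.1$ s and $t_2=0.2$ s. Since $D\approx0.041$ m, Proposition 1 applies. It gives $s^*\approx0.224$ s, $\omega_0\approx4.2866$ s⁻¹ and $R_+\approx0.0964$ m/s.

| Strategies | Largest recoverable $\dot c_x$ (m/s) |
|---|---|
| Ankle | 0.5658 |
| Ankle and height | 0.6001 |
| Ankle and hip | 0.6570 |
| Ankle, hip and height | 0.6965 |

The first and third rows use $\lambda\equiv g/c_z$. For the second row, the approximations of [1] give the interval $[0.5658,0.6261]$. By Theorem 3, no admissible input keeps the model from falling after a push larger than the last entry.

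## VII. Conclusion

For the planar VHIP with a flywheel and height ratio at most two, the viable and capturable states coincide, and one four-parameter family of inputs captures all of them. Two fixed lunges exhaust the hip strategy, and two stiffness pulses exhaust the height strategy. Beyond the ratio two, the hip can exploit changes of height, and this description fails. We have not determined the basin in that regime. Friction limits, stepping and the design of a stabilizing feedback are also outside our results.

## Appendix

### A. Proof of Lemma 1

Let $G$ be the Dirichlet Green operator of $-d^2/dt^2+\lambda^+$ on the half-line. It is positive and has norm $1/\lambda^+$ on $L^\infty$. The bounded solutions are the fixed points of

$$
u=u(0)e^{-\omega^+t}+G\big(f+(\lambda^+-\lambda)u\big).
$$

This map is a contraction. Its Neumann series gives existence and uniqueness, and shows that $u\ge0$ whenever $f\ge0$ and $u(0)\ge0$. It also shows that $u$ and $\dot u(0)$ are analytic in $(\lambda,f)$ for $\lambda$ in an $L^\infty$ neighborhood of $\mathcal L$, which justifies the differentiations below.

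Apply positivity to $y-e^{-\omega^+t}$, $e^{-\omega^-t}-y$, $z-g/\lambda^+$ and $g/\lambda^--z$. Repeating the first two comparisons from an arbitrary initial time gives item 1. Item 2 follows from $\frac d{dt}(y\dot u-\dot yu)=-yf$ and the decay of $y$ and $\dot y$.

If $\lambda_n\to\lambda$ weak-\*, the solutions are bounded in $W^{2,\infty}$. By the Arzelà–Ascoli theorem, every subsequence has a locally $C^1$ limit point, and this is a bounded solution for $\lambda$. Uniqueness gives item 3.

Finally, let $\tilde z$ be the height for $\tilde\lambda$. Applying (5) to $\tilde z-z$ gives

$$
Z(\tilde\lambda)-Z(\lambda)=-\int_0^\infty y\tilde z(\tilde\lambda-\lambda), \tag{15}
$$

which proves item 4. ∎

### B. An integral inequality

Assumption 1 is in force in Appendices B–D. Put $a=\gamma/\nu$ and $b=\omega/\nu$. By (9), $a=g/(\nu^2z)\ge\lambda^-/\lambda^+$. Also $b\ge\omega^-/\omega^+>1/2$. Together with (9) and (10), this gives

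$$
a\ge\tfrac12,\qquad 0<2b-1\le2a,\qquad \dot a=a(3\omega-2\nu-\gamma). \tag{16}
$$

**Lemma 2.** *Fix $\lambda\in\mathcal L$ and $t\ge0$, and put $\rho(s)=\eta(s)/\eta(t)$. Then*

$$
I:=\nu(t)\int_t^\infty\rho(1-\rho)\,ds<\frac23 .
$$

*Proof.* Regard $q=\dot\eta(t)/\dot\eta(s)$ as a function of $\rho\in(0,1]$. Convexity of $\eta$ gives $q\ge1$. By (9), $\gamma$ takes values in $[\lambda^-/\omega^+,\lambda^+/\omega^-]$, whose endpoints have ratio at most $2\sqrt2<3$. Hence

$$
q=\frac{\gamma(t)}{\gamma(s)\rho}\ge\frac1{3\rho}.
$$

Write $a=a(t)$. Since $ds=-q\,d\rho/\gamma(t)$, we have $aI=\int_0^1\rho(1-\rho)q\,d\rho$. Using $\dot\eta=-Q/z^2$ and $\dot Q=-gy$, we also obtain the identity

$$
\int_0^1\rho\,q^{3/2}d\rho=\gamma(t)\int_t^\infty\frac{y(s)}{y(t)}\sqrt{\frac{Q(t)}{Q(s)}}\,ds=\frac{2\gamma(t)}{\nu(t)}=2a .
$$

Consequently

$$
aI=\frac{8a}{15}+\int_0^1\rho\,\Phi\,d\rho,\qquad \Phi=(1-\rho)q-\frac4{15}q^{3/2}.
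$$

As a function of $q$, $\Phi$ increases up to $q=\frac{25}4(1-\rho)^2$, where it equals $\frac{25}{12}(1-\rho)^3$, and decreases afterwards. We split the integral into three parts.

- On $[\frac35,1]$, the bound $q\ge1$ gives $\Phi\le\frac{11}{15}-\rho$. This part is at most $-\frac2{75}$.
- The part over $[\frac1{27},\frac35]$ is at most $\frac{25}{12}\int_0^{3/5}\rho(1-\rho)^3d\rho=\frac{951}{10000}$.
- On $(0,\frac1{27}]$, we have $\Phi\le q-\frac4{15}q^{3/2}$ and $q\ge\frac1{3\rho}\ge9$. Hence $\rho\Phi\le\frac13-\frac4{15\sqrt{27\rho}}$, and this part is at most $-\frac1{135}$.

The sum is less than $0.062<\frac1{15}$. Therefore $I<\frac8{15}+\frac1{15a}\le\frac23$. ∎

### C. The switching function

Fix $\lambda\in\mathcal L$ and $d\in\mathbb R$, and let $\tau$ be either $\tau_+$ or zero. Let $\chi$ be the bounded solution of $\ddot\chi=\lambda\chi-\tau/z$ with $\chi(0)=-d$. Define

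$$
M_j(t)=\int_t^\infty\eta^j\tau\quad(j=1,2),\qquad \sigma(t)=\frac{\chi}{z}-\int_0^t\frac{M_2}{y^2}.
$$

By (5), $y\dot\chi-\dot y\chi=M_1$. In particular,

$$
X(\lambda):=d\,\omega_0+\int_0^\infty\eta\tau=\dot\chi(0).
$$

We first compute the derivatives of $X$ and $Z$ in a direction $\delta\in L^\infty$. The variations $z_1$ of $z$ and $\chi_1$ of $\chi$ are bounded, vanish at $0$, and satisfy

$$
\ddot z_1=\lambda z_1+z\delta,\qquad \ddot\chi_1=\lambda\chi_1+\chi\delta+\frac{\tau z_1}{z^2}.
$$

By (5),

$$
\frac d{dt}\frac{z_1}y=-\frac1{y^2}\int_t^\infty yz\delta,\qquad \dot\chi_1(0)=-\int_0^\infty y\chi\delta-\int_0^\infty\eta^2\tau\,\frac{z_1}y .
$$

Integrate the last term by parts using $\dot M_2=-\eta^2\tau$, and exchange the order of integration. This gives

$$
X'(\lambda)\delta=-\int_0^\infty yz\,\sigma\,\delta,\qquad Z'(\lambda)\delta=-\int_0^\infty yz\,\delta . \tag{17}
$$

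**Lemma 3.** *Let $\tau=\tau_+$ and $t_2>0$. There are $0\le u_1\le u_2\le\infty$ such that $\sigma$ is strictly increasing on $[0,u_1)$ and strictly decreasing on $[u_1,u_2)$. On $[u_2,\infty)$ it is strictly increasing, unless $u_2=t_2$ and it is constant there.*

*Proof.* Put $\ell=z\dot\chi-\dot z\chi$ and $N=y^2\dot\sigma=\eta^2\ell-M_2$. The equations for $\chi$ and $z$, together with (5), give

$$
\dot\ell=g\chi-\tau,\qquad \eta\ell+\frac{Q\chi}z=M_1 . \tag{18}
$$

Thus $\dot N=-2\gamma\eta^2\ell+g\eta^2\chi$ and $g\eta\chi=\nu(M_1-\eta\ell)$. It follows that

$$
\dot N=\nu\big[\eta M_1-(1+2a)(N+M_2)\big]. \tag{19}
$$

So $N$ is $C^1$ and piecewise $C^2$. Write $m_j=\nu M_j/\eta^j$. At a point where $\dot N=0$, differentiating (19) and using (16) gives the one-sided second derivatives

$$
\ddot N=\gamma\eta^2\Big[2\tau-\frac{3(2b-1)\,m_1}{1+2a}\Big]. \tag{20}
$$

We draw three conclusions.

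**(a)** *Within $[0,t_1]$, if $\dot N=0$ and $N\ge0$, then $\ddot N>0$.* While the hip coasts, $\tau=0$ and $m_1<0$, so this follows from (20). Otherwise $\tau=\bar\tau$. Equation (19) gives $m_1\ge(1+2a)m_2$, and Lemma 2 then gives

$$
\frac{2a\,m_1}{1+2a}\le m_1-m_2=\nu\int_t^\infty\rho(1-\rho)\tau<\frac23\bar\tau .
$$

Since $0<2b-1\le2a$, the bracket in (20) is positive.

**(b)** *Within $[t_1,t_2]$, if $\dot N=0$ and $N\le0$, then $\ddot N<0$.* Here $\tau=-\bar\tau$, and the preceding estimate applies with all signs reversed.

**(c)** *On $[t_2,\infty)$, $\dot N=-(\nu+2\gamma)N$.* Hence $N\to0$. Either $N$ vanishes identically on this interval, or neither $N$ nor $\dot N$ vanishes on it.

Suppose that $N$ is negative, positive and negative at three successive times. Between the first and the third it has a positive local maximum, at a time $t'$. By (a), $t'>t_1$. Since $N\to0$, it then attains a negative minimum at some $t''>t'$. By (c), $t''<t_2$, which contradicts (b).

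Let $u_1$ and $u_2$ be the infimum and supremum of $\{N<0\}$, with $u_1=u_2=0$ if this set is empty. We have shown that $N\le0$ between them and $N\ge0$ elsewhere. By (a) and (b), $N$ vanishes on no subinterval of $[0,t_2]$.

If $N(t_2)\ne0$, then (c) shows that all three monotonicities are strict. If $N(t_2)=0$, then $N$ vanishes after $t_2$ and, by (b), is negative just before $t_2$. This is the exceptional case in the statement. ∎

### D. Proof of Theorem 2

We need two further facts. The first is a standard multiplier rule (see [12]), whose short proof we include.

**Lemma 4.** *Let $F=(F_1,\dots,F_n)$ be $C^1$ on an $L^\infty$ neighborhood of $\mathcal L$. Suppose that $\lambda$ maximizes $F_1$ over $\mathcal L$ with $F_2,\dots,F_n$ fixed. Then there is $\mu\ne0$ with $\mu_1\ge0$ and $\mu\cdot F'(\lambda)(\tilde\lambda-\lambda)\le0$ for all $\tilde\lambda\in\mathcal L$.*

*Proof.* Let $\mathcal K$ be the convex cone generated by $F'(\lambda)(\mathcal L-\lambda)$, and let $\mathbf e=(1,0,\dots,0)$. Suppose that $\mathbf e\in\operatorname{int}\mathcal K$. Then $\mathbf e=\sum_{i=1}^n\alpha_iF'(\lambda)\delta_i$ with $\alpha_i>0$, $\delta_i\in\mathcal L-\lambda$, and the vectors $F'(\lambda)\delta_i$ linearly independent. The inverse function theorem gives $\beta_i=\epsilon\alpha_i+o(\epsilon)$ such that

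$$
F\Big(\lambda+\sum_i\beta_i\delta_i\Big)=F(\lambda)+\epsilon\mathbf e .
$$

For small $\epsilon>0$ the argument lies in $\mathcal L$, contradicting optimality. Thus $\mathbf e\notin\operatorname{int}\mathcal K$, and a separating hyperplane provides $\mu$. ∎

The second fact uses the change of variable of Caron et al. [8].

**Lemma 5.** *For each $\lambda\in\mathcal L$ there is a signal with the same $\omega(0)$ and $Q(0)$ that equals $\lambda^+$ on one interval, possibly empty or unbounded, and $\lambda^-$ elsewhere.*

*Proof.* Use $\zeta=y^2\in(0,1]$ as the independent variable. Then $\dot y^2=\varphi(\zeta):=\int_0^\zeta\lambda$, so

$$
\omega(0)^2=\varphi(1),\qquad Q(0)=\frac g2\int_0^1\frac{d\zeta}{\sqrt{\varphi(\zeta)}} .
$$

Conversely, every profile $\lambda(\zeta)\in[\lambda^-,\lambda^+]$ defines a signal in $\mathcal L$ through $\dot y=-\sqrt{\varphi(y^2)}$.

A profile equal to $\lambda^+$ on one interval of length $l=(\varphi(1)-\lambda^-)/(\lambda^+-\lambda^-)$, and to $\lambda^-$ elsewhere, has the required value of $\varphi(1)$. The interval $[0,l]$ gives the pointwise largest $\varphi$ with that value, and $[1-l,1]$ gives the smallest. Sliding the interval from one position to the other matches $Q(0)$, by continuity. ∎

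We now prove the theorem. By (5), $Z=Q(0)-\omega_0c_z$. If $t_2=0$, then $R_+=0$ and Lemma 5 suffices. Assume therefore that $t_2>0$.

By compactness and Lemma 1, $R_+$ has a maximizer $\hat\lambda$ among the signals with the prescribed $\omega_0$ and $Z$. Apply Lemma 4 to $(R_+,\omega_0,Z)$, and write the multiplier as $(\mu_1,d,-C)$ with $\mu_1\in\{0,1\}$. Form $\sigma$ from $\hat\lambda$, $d$ and $\tau=\mu_1\tau_+$. By (17),

$$
\int_0^\infty yz(\sigma-C)(\tilde\lambda-\hat\lambda)\ge0\qquad\text{for all }\tilde\lambda\in\mathcal L .
$$

Hence, almost everywhere,

$$
\hat\lambda=\lambda^+\ \text{ where }\sigma<C,\qquad \hat\lambda=\lambda^-\ \text{ where }\sigma>C. \tag{21}
$$

If $\mu_1=0$, then $\sigma=-d\eta$ and $(d,C)\ne(0,0)$. The function $\sigma-C$ vanishes at most once, so $\hat\lambda\in\mathcal F$.

If $\mu_1=1$, Lemma 3 shows that $\{\sigma<C\}$ is the union of an initial interval and one further interval, either of which may be empty. The set $\{\sigma=C\}$ is finite unless $\sigma\equiv C$ on $[t_2,\infty)$. Outside that case, (21) gives $\hat\lambda\in\mathcal F$.

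In the remaining case, $\sigma$ first increases and then decreases strictly to $C$ at $t_2$. On $[0,t_2)$, the signal $\hat\lambda$ is therefore $\lambda^+$ on an initial interval and $\lambda^-$ afterwards. Use Lemma 5, started at $t_2$, to replace the rest of the signal by a single pulse with the same $\omega(t_2)$ and $Q(t_2)/y(t_2)$. This leaves $y$ and $Q$ unchanged on $[0,t_2]$. It therefore preserves $\omega_0$, $Z$, the height on $[0,t_2]$, and $R_+$. The new signal lies in $\mathcal F$.

Reflecting the hip angle gives the statement for $-R_-$. ∎

### E. Topology of $\mathcal F(\mathbf x)$

Assume (7). The map from $(s_1,s_2,s_3)$ to $\mathcal L$ is weak-\* continuous, so $\mathcal F(\mathbf x)$ is compact.

Consider the signals that switch once from $\lambda^+$ to $\lambda^-$, at a time in $[0,\infty]$. Along this family, $Z$ decreases continuously and strictly from $Z(\lambda^-)$ to $Z(\lambda^+)$. Exactly one member, $\lambda^*$, therefore lies in $\mathcal F(\mathbf x)$.

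Given any member of $\mathcal F(\mathbf x)$, fix its $s_2$ and regard $Z$ as a function of $(s_1,s_3)\in[0,s_2]\times[s_2,\infty]$. It is continuous and strictly decreasing in each variable. The level set $Z=\dot c_z$ is thus a compact graph over the interval

$$
\{s_1:Z(s_1,\infty)\le\dot c_z\le Z(s_1,s_2)\},
$$

and so it is connected. Along the edges from $(0,s_2)$ through $(s_2,s_2)$ to $(s_2,\infty)$, the function $Z$ runs from its maximum to its minimum. The level set therefore meets these edges. There $s_3=s_2$ or $s_1=s_2$, so the signal is $\lambda^*$. Every member of $\mathcal F(\mathbf x)$ is thus connected to $\lambda^*$ within $\mathcal F(\mathbf x)$. ∎

### F. Proof of Proposition 1

Take $d=p^+-c_x$ and $\tau=\tau_+$ in Appendix C, so that $X=V_+$. We show that $N>0$ for every $\lambda\in\mathcal L$. Since $\frac d{dt}(\chi/y)=M_1/y^2$, equation (18) gives

$$
\frac N{\eta^2Q}=d-\int_0^t\frac{M_1}{y^2}-\frac{M_2-\eta M_1}{\eta^2Q}.
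$$

We have $\tau=-\ddot r$, and $\dot r\le0$ because $\dot\theta\ge0$. Also $|\dot\eta|$ is nonincreasing. Integration by parts therefore yields

$$
M_1=\eta\dot r+\int_t^\infty\dot\eta\dot r\le\eta(\dot r+\gamma r),
$$

$$
M_2-\eta M_1=\int_t^\infty\big(2\eta(s)-\eta(t)\big)\dot\eta(s)\dot r(s)\,ds\le\eta|\dot\eta|\,r .
$$

Hence $N/(\eta^2Q)\ge d-B$, where

$$
B(t)=\frac r{yz}+\int_0^t\frac{\dot r+\gamma r}{yz}.
$$

We have $B(0)=r(0)/c_z$, and (9) gives $\dot B=2(\dot r+\omega r)/(yz)$. The bounds $y\ge e^{-\omega^+t}$, $z\ge g/\lambda^+$ and $\omega\le\omega^+$ imply $B\le D<d$. Thus $\sigma$ is strictly increasing.

By Theorem 2, $v^+$ is the maximum of $V_+$ over all of $\mathcal L(\mathbf x)$. Apply Lemma 4 to $(V_+,Z)$ at a maximizer. If $\mu_1=0$, then (17) forces the signal to be constantly $\lambda^-$ or $\lambda^+$. Otherwise (21) holds with $\sigma$ strictly increasing. In both cases the maximizer is the signal $\lambda^*$ of Appendix E. ∎

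### G. Proof of Proposition 2

*Item 1.* Choose $c_z=g/\lambda^-$, and choose $\dot c_z$ so that $\xi_\lambda=\lambda^+$. Let the hip be at rest at $\theta^+$. By Lemma 1, $\mathcal L(\mathbf x)$ contains only the constant signal $\lambda^+$. We have $R_+=0$, so $v^+=\omega^+(p^+-c_x)$. Also $R_-=-\int\dot\eta\,\dot\theta_-\le0$, where $\dot\theta_-\le0$ is the speed of the backward lunge. By (6), inputs of the form (12) can only capture velocities $\dot c_x\le v^+$.

Here $\omega=\nu=\omega^+$ and $\gamma(0)=\lambda^-/\omega^+<\omega^+/2$. By (9), $\ddot\eta<0$ on some interval $(0,t_0)$. Let $\psi\ge0$ be a nonzero smooth function with compact support in that interval. For small $\epsilon>0$, the motion $\theta(t)=\theta^+-\epsilon\psi(t)$ respects the hip limits, and

$$
\int_0^\infty\eta\tau=-\epsilon\int_0^\infty\ddot\eta\,\psi>0 .
$$

With $p\equiv p^+$, it captures the velocity $\dot c_x=v^++\int\eta\tau>v^+$.

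*Item 2.* Use units in which $g=c_z=1$. Take $c_x=p^+$, $\bar\tau=1$ and $\bar k=\infty$. Let the hip start at rest with $\theta^+-\theta=T^2$, where $T=\ln3$. Then $t_1=T$ and $t_2=2T$.

Compute $\sigma$ for $\lambda\equiv1$ and $d=0$. In this case $y=\eta=e^{-t}$, $\dot\chi+\chi=e^tM_1$ and $\dot\sigma=\dot\chi-e^{2t}M_2$. Direct integration gives

$$
\dot\sigma(0)=\frac4{81},\qquad \chi(T)=-\frac2{27},\qquad \dot\sigma(T)=-\frac4{27},\qquad \sigma(\infty)-\sigma(0)=\frac{16}{81}.
$$

Since $M_1\le0$ on $[T,2T]$, we also have $\dot\sigma(2T)=-\chi(2T)>0$. All three intervals of Lemma 3 are therefore nondegenerate, and we can choose $C$ with

$$
\max\{\sigma(0),\sigma(u_2)\}<C<\min\{\sigma(u_1),\sigma(\infty)\}.
$$

The function $\delta^*=\operatorname{sign}(C-\sigma)$ takes the values $+1,-1,+1,-1$ on four successive intervals.

Now let $\lambda^\pm=1\pm\epsilon$, $\dot c_z=Z(1+\epsilon\delta^*)$ and $\dot c_x=v^+$. For small $\epsilon$, Assumption 1 holds and the state is capturable by Theorem 3. Any capture input has a stiffness $1+\epsilon\delta$ with $|\delta|\le1$. This signal has the same value of $Z$ as $1+\epsilon\delta^*$, and

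$$
V_+(1+\epsilon\delta)\ge v^+\ge V_+(1+\epsilon\delta^*).
$$

Expand $V_+-CZ$ about $\lambda\equiv1$ using (17). The remainder is $O(\epsilon^2)$ uniformly in $\delta$, so

$$
\int_0^\infty e^{-t}\,|C-\sigma|\,|\delta-\delta^*|\,dt=O(\epsilon).
$$

For small $\epsilon$, $\delta$ must have the sign of $\delta^*$ on a set of positive measure in each of the four intervals. It therefore cannot be piecewise constant with fewer than three switches. ∎

## References

[1] J. Liu, H. Chen, P. M. Wensing, and W. Zhang, "Instantaneous capture input for balancing the variable height inverted pendulum," *IEEE Robot. Autom. Lett.*, 2021. arXiv:2106.14741.

[2] J. Pratt, J. Carff, S. Drakunov, and A. Goswami, "Capture point: A step toward humanoid push recovery," in *Proc. IEEE-RAS Int. Conf. Humanoid Robots*, 2006.

[3] B. Stephens, "Humanoid push recovery," in *Proc. IEEE-RAS Int. Conf. Humanoid Robots*, 2007.

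[4] T. Koolen, T. de Boer, J. Rebula, A. Goswami, and J. Pratt, "Capturability-based analysis and control of legged locomotion, Part 1: Theory and application to three simple gait models," *Int. J. Robot. Res.*, 2012.

[5] T. Koolen, M. Posa, and R. Tedrake, "Balance control using center of mass height variation: Limitations imposed by unilateral contact," in *Proc. IEEE-RAS Int. Conf. Humanoid Robots*, 2016.

[6] G. García, R. Griffin, and J. Pratt, "0-step capturability, motion decomposition and global feedback control of the 3D variable height-inverted pendulum," arXiv:1912.06078, 2019.

[7] B. J. van Hofslot, R. Griffin, S. Bertrand, and J. Pratt, "Balancing using vertical center-of-mass motion: A 2-D analysis from model to robot," *IEEE Robot. Autom. Lett.*, 2019.

[8] S. Caron, A. Escande, L. Lanari, and B. Mallein, "Capturability-based pattern generation for walking with variable height," *IEEE Trans. Robot.*, 2020. arXiv:1801.07022.

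[9] M. Posa, T. Koolen, and R. Tedrake, "Balancing and step recovery capturability via sums-of-squares optimization," in *Robotics: Science and Systems*, 2017.

[10] J. Ding, C. Zhou, S. Xin, X. Xiao, and N. Tsagarakis, "Nonlinear model predictive control for robust bipedal locomotion: Exploring angular momentum and CoM height changes," arXiv:1902.06770, 2019.

[11] P.-B. Wieber, "On the stability of walking systems," in *Proc. Int. Workshop Humanoid and Human Friendly Robotics*, 2002.

[12] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*. North-Holland, 1979.
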